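# Bandit Online Linear Optimization with Aligned Hints and Sign Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization on the unit ball of $\mathbb R^d$, with bandit feedback and an oblivious adversary, when side information indicates the direction of the cost vector but not its length. Bhaskara, Cutkosky, Kumar and Purohit showed that well-correlated hints leave the regret at $\tilde\Theta(\sqrt T)$, while one random query per step lowers it to $O(\log T)$. They noted that the sign of the response is enough when all costs have unit norm. We prove tight bounds between these extremes.

For random hints whose mean is the cost vector times an unknown factor of at least $\alpha$, the minimax regret is $\Theta((d/\alpha)^{2/3}T^{1/3})$, provided $d\ge2$, $\alpha\le1/4$ and $T\ge\mathrm{poly}(d/\alpha)$. For non-adaptive sign queries with flip probability $1/3$ and fixed $d\ge4$, it is $\Theta(T^{1/3})$. If the cost norms are also bounded below by a sufficiently small positive constant, it is $\Theta(T^{(d-3)/(3d-1)})$. In this last setting the regret becomes logarithmic if $d\le3$, if the queries are adaptive, or if no sign is flipped.

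## 1. Introduction

Online linear optimization (OLO) is a repeated game in which an algorithm picks a point, here in the unit ball, and pays its inner product with a cost vector chosen by an adversary. The goal is to keep the *regret*, the excess loss over the best fixed point, small. Over $T$ steps the best possible regret is roughly $\sqrt T$. This is so whether the algorithm sees each cost vector (*full information*) or only its own loss (*bandit feedback*).

Advance information can change this. With full information, a hint that is well correlated with the coming cost vector gives regret $O(\log T)$ (Dekel et al., 2017; Bhaskara et al., 2020). With bandit feedback, Bhaskara et al. (2023a) proved that the regret remains $\Omega(\sqrt{T/\log T})$ despite such hints. They recovered logarithmic regret by querying the cost at a random point before playing. They also remarked that the sign of the response suffices when every cost vector has norm one.

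Their query supplies both a good direction in which to move and an unbiased estimate of the cost. The estimate requires a known scale, which a normalized prediction or a comparison lacks. Such a source weighs the time steps differently from the regret, and the resulting bias does not average out. How far does the logarithmic bound extend when the scale is unknown?

We first consider *aligned* hints, which are random vectors whose mean is an unknown positive multiple of the cost vector. We prove a lower bound of $\Omega(T^{1/3})$. It holds even when every hint is also well correlated with the cost and the multiple is known up to a factor $1+O(T^{-1/6})$ (Section 3). A simple algorithm matches the bound for large $T$, including its dependence on the dimension and the hint strength (Section 4). So passive hints can give a polynomial improvement under bandit feedback, even when each hint is mostly noise.

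We then consider sign responses with independent flips of known probability (Section 5). Here the law of the side information given the cost is completely known. Nevertheless, if $d\ge4$ and the flips are frequent enough, every non-adaptive choice of queries incurs polynomial regret once the unit-norm assumption is relaxed. We determine the exponent exactly.

The table shows the dependence on $T$ for fixed $d\ge4$. Queries are non-adaptive, and the lower bounds for signs need the noise conditions of Theorem 5.1.

| Side information | Regret | Source |
|---|---|---|
| Well-correlated hints | $\tilde\Theta(\sqrt T)$ | Bhaskara et al. (2023a) |
| Aligned hints | $\Theta(T^{1/3})$ | Theorems 3.1, 4.1 |
| Noisy signs, norms in $[0,1]$ | $\Theta(T^{1/3})$ | Theorems 5.1, 5.2 |
| Noisy signs, norms in $[\nu,1]$, $0<\nu<1$ | $\Theta(T^{(d-3)/(3d-1)})$ | Theorems 5.1, 5.2 |
| Exact responses, or signs with unit norms | $O(\log T)$ | Bhaskara et al. (2023a) |

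### 1.1. Related work

Ignoring the side information gives regret $O(\sqrt{dT\log T})$ (Bubeck et al., 2012). To our knowledge this was the best bound available for aligned hints and for noisy non-adaptive signs with unknown norms, and no polynomial lower bound was known for either. Optimistic bounds (Rakhlin & Sridharan, 2013) grow with the total prediction error, which can be linear in $T$ here.

With full information, comparison queries give constant regret (Bhaskara et al., 2023b), and noisy comparisons give logarithmic regret (Di Gregorio et al., 2026). Bacchiocchi et al. (2026) prove an $\Omega(\sqrt{T-k})$ bound for multi-armed bandits with $k$ best-action queries. Their bound comes from the steps without a query, whereas we provide side information at every step.

Our algorithms use the exploration scheme of Bubeck et al. (2012), local ellipsoids in the spirit of Abernethy et al. (2008), and the one-point estimator of Flaxman et al. (2005). Moving along the hint by an amount tied to the distance from the boundary follows Bhaskara et al. (2020). Mayo (2026) weighs radial and tangential variance as we do, in high-probability bounds without hints. A $T^{1/3}$ term arises there as the exploration cost of a particular algorithm, and not as a minimax rate.

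The fact that one-bit measurements reveal a direction, and that dithering restores the length, is familiar from compressed sensing (Plan & Vershynin, 2013; Knudson et al., 2016). As in Shamir (2015) and Bhaskara et al. (2023a), our lower bounds hide a small transverse mean behind noise in a dominant coordinate. We also use Assouad's method (Tsybakov, 2009) and moment matching (Lepski et al., 1999).

## 2. Formulation

Let $\mathbb B^d$ be the Euclidean unit ball. An adversary fixes $c_1,\dots,c_T\in\mathbb B^d$ in advance. At time $t$ the algorithm plays $x_t\in\mathbb B^d$ and observes its loss $\ell_t=\langle c_t,x_t\rangle$. Its expected regret is
$$\mathcal R=\mathbb E\sum_{t=1}^T\ell_t+\|c_{1:T}\|,\qquad c_{1:T}=\sum_{t=1}^Tc_t .$$
We consider two kinds of side information, each received before $x_t$ is played.

(i) **Aligned hints.** The adversary also fixes distributions on $\mathbb B^d$, from which hints $h_1,\dots,h_T$ are drawn independently. The hints are *$\alpha$-aligned* if $\mathbb E h_t=\kappa_tc_t$ for some $\kappa_t\ge\alpha$. The algorithm knows only $\alpha\in(0,1]$.

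(ii) **Sign queries.** The algorithm queries a unit vector $s_t$. It receives $q_t\in\{\pm1\}$, drawn with fresh randomness and with mean $\beta\operatorname{sgn}\langle c_t,s_t\rangle$. The flip probability is thus $(1-\beta)/2$. The costs satisfy $\nu\le\|c_t\|\le1$, and the algorithm knows $\beta\in(0,1]$ and $\nu\in[0,1]$. Queries are *non-adaptive* if they are all chosen, possibly at random, before the game. The plays may always be adaptive.

If $s_t$ is uniform on the sphere, then by symmetry $h_t=q_ts_t$ is an aligned hint with $\alpha=\beta\,\mathbb E|\langle s_t,e_1\rangle|$.

### 2.1. Notation

We write $d_{\rm KL}(P;P')$ for KL-divergence, $r_+=\max(r,0)$, and $\operatorname{sgn}0=0$. The constant $C$ may change from line to line. It is absolute in Sections 3 and 4 and Appendix A. Elsewhere, it and all implicit constants may depend on $d,\beta,\nu$.

In the lower bounds, $n=d-1$, and we write costs as $c=(c^{(1)},z)$ and plays as $x=(x^{(1)},y)$, with $z,y\in\mathbb R^n$. Let $D=\|x+e_1\|$. For $x\in\mathbb B^d$,
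$$1+x^{(1)}\ge D^2/2,\qquad\|y\|\le D,\qquad|x^{(1)}|\ge1-D.\tag{1}$$
Finally, $\varphi$ is the probability density $4\cos^2(2\pi r)$ on $[1/4,3/4]$. Its mean is $1/2$, and $\sqrt\varphi$ is $4\pi$-Lipschitz on $\mathbb R$.

## 3. Limitations of Aligned Hints

We show that a vanishing uncertainty about the scale of the hints already forces polynomial regret.

**Theorem 3.1.** *Let $d\ge2$, $\alpha\in(0,1/4]$ and $T\ge d^7/\alpha^{10}$. For every algorithm there is an instance with $\alpha$-aligned hints such that:*

1. *$1/4\le\|c_t\|\le1$ and $\langle h_t,c_t\rangle\ge\alpha/32$ always hold;*
2. *$\kappa_t=2\alpha\,(1\pm O(d^{7/6}T^{-1/6}))$ for all $t$;*
3. *the expected regret is $\Omega((d/\alpha)^{2/3}T^{1/3})$.*

The transverse part $z$ of the cost will have length $\sigma$ and a hidden mean of length $\epsilon$. The hint scale varies so as to cancel this mean exactly, and so the hints alone say nothing about it. The algorithm can still gain about $\alpha^2\sigma^4$ per step by following them. The comparator gains about $\epsilon^2$ per step, so we take $\epsilon$ to be a large multiple of $\alpha\sigma^2$. Learning the mean from the losses costs about $d\sigma^2/\epsilon^2$, which we balance against $T\epsilon^2$.

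We need two lemmas, proved in Appendix A. The first is standard.

**Lemma 3.2.** *(i) If $v$ is a uniform sign and $Y$ has law $P_v$ given $v$, then $\mathbb E(\mathbb E[v|Y])^2\le d_{\rm KL}(P_{+};P_{-})$.*

*(ii) Let $p,p'$ be densities with respect to a probability measure $Q$, with $p'\ge1/8$. The KL-divergence between the laws of a statistic $Y$ under $p$ and $p'$ is at most $8\,\mathbb E_Q(\mathbb E_Q[p-p'|Y])^2$.*

**Lemma 3.3.** *Let $\xi\sim\varphi$ be independent of $\omega$. Suppose $|\Delta(\omega)|\le\eta$, and $|W(r,\omega)|\le K$ for all real $r$. Then*
$$\mathbb E\big(\mathbb E[W(\xi,\omega)\mid\xi+\Delta(\omega)]\big)^2\le2\sup_{|r|\le2}\big(\mathbb EW(r-\Delta(\omega),\omega)\big)^2+CK^2\eta^2 .$$

*Proof of Theorem 3.1.* We construct a random instance that does not depend on the algorithm, so we may assume that the algorithm is deterministic. Put $a=2\alpha$ and $\epsilon=16a\sigma^2$, where $\sigma\le a/(400d)$ is chosen at the end.

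**Construction.** Under a reference measure $Q$, take four independent variables: $\xi\sim\varphi$, a uniform sign $\zeta$, and vectors $z,w\in\mathbb R^n$ uniform on the spheres of radius $\sigma$ and $1$ respectively. Set
$$c=(\xi,z),\qquad h=\Big(a\big(\tfrac58+\tfrac\zeta2\big),\ \tfrac w2\Big).$$
Both lie in $\mathbb B^d$, and $\langle h,c\rangle\ge a/32-\sigma/2\ge\alpha/32$. This gives item 1.

Draw $\mu$ uniformly from $\{\pm\epsilon/\sqrt n\}^n$. Given $\mu$, the pairs $(c_t,h_t)$ are independent, with density
$$p_\mu=\Big(1+\frac n{\sigma^2}\langle\mu,z\rangle\Big)\Big(1-\frac54\zeta\Big)+2\xi\zeta+2an\langle z,w\rangle$$
with respect to $Q$. Since $n|\langle\mu,z\rangle|/\sigma^2\le16an\sigma$, we have $p_\mu\ge1/4-38an\sigma\ge1/8$. Averaging over $\zeta$ and $w$ gives
$$\mathbb E_Q[p_\mu|c]=1+\frac n{\sigma^2}\langle\mu,z\rangle,\qquad\mathbb E_Q[p_\mu h|c]=ac .$$
Hence $p_\mu$ is a density, the mean cost is $(1/2,\mu)$, and
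$$\mathbb E_\mu[h|c]=\frac{a}{1+n\langle\mu,z\rangle/\sigma^2}\;c.\tag{2}$$
The adversary can draw $\mu$ and all costs in advance, and use the conditional laws of $h$ as its hint distributions. By (2), the hints are $\alpha$-aligned.

**Loss.** Fix the history before time $t$, and let $\bar\mu_t$ be the posterior mean of $\mu$. The play is now a function of $h$. Because $p_\mu$ is affine in $\mu$, the current pair has density $p_{\bar\mu_t}$. Moreover,
$$\mathbb E_Q[p_{\bar\mu_t}|h]=1-\tfrac\zeta4\ge\tfrac34,\qquad\mathbb E_Q[p_{\bar\mu_t}z|h]=\big(1-\tfrac54\zeta\big)\bar\mu_t+2a\sigma^2w .$$
Write $\ell_t=-\xi+\xi(1+x^{(1)})+\langle z,y\rangle$. By (1) and the AM–GM inequality, its conditional mean is at least
$$-\tfrac12+\mathbb E_Q\Big[\tfrac3{32}D_t^2-\big(\tfrac94\|\bar\mu_t\|+2a\sigma^2\big)D_t\Big]\ge-\tfrac12+\tfrac1{32}\mathbb E_QD_t^2-41\|\bar\mu_t\|^2-\tfrac{\epsilon^2}8 .$$
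Jensen's inequality gives $\mathbb E\|c_{1:T}\|\ge T\sqrt{1/4+\epsilon^2}\ge T(1+\epsilon^2)/2$. Let $N=\sum_t\mathbb E[\mathbb E_QD_t^2]$, where the outer expectation is over the history. Then
$$\mathbb E\mathcal R\ge\tfrac38T\epsilon^2+\tfrac1{32}N-41\sum_t\mathbb E\|\bar\mu_t\|^2.\tag{3}$$

**Information.** We claim that for every fixed play $x$, with $\ell=\langle c,x\rangle$,
$$\mathbb E_Q\|\mathbb E_Q[z|\ell]\|^2\le C\sigma^2D^2/n.\tag{4}$$
The left side vanishes if $y=0$. Otherwise, by symmetry, it equals $\mathbb E_Q(\mathbb E_Q[Z|\ell])^2$, where $Z=\langle z,y\rangle/\|y\|$. If $D>1/2$, use $\mathbb E_QZ^2=\sigma^2/n$. If $D\le1/2$, apply Lemma 3.3 with $\omega=z$, $W=Z$ and $\Delta=\langle z,y\rangle/x^{(1)}$. Here $\mathbb E_Q Z=0$, $K=\sigma$ and $\eta=2\sigma D$. The resulting bound $C\sigma^4D^2$ implies (4), because $\sigma^2\le1/n$.

Let $\mu^{\oplus i}$ be $\mu$ with coordinate $i$ negated. Then
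$$p_\mu-p_{\mu^{\oplus i}}=\pm\frac{2\sqrt n\,\epsilon}{\sigma^2}\big(1-\tfrac54\zeta\big)z_i .$$
Under $Q$, the cost and the hint are independent. By Lemma 3.2(ii) and (4), the one-step divergences of $(h_t,\ell_t)$ therefore sum over $i$ to at most $C(\epsilon^2/\sigma^2)\mathbb E_QD_t^2$. Let $P_\mu$ be the law of all observations. The chain rule gives
$$\mathbb E\sum_id_{\rm KL}(P_\mu;P_{\mu^{\oplus i}})\le C\epsilon^2N/\sigma^2 .$$

Further conditioning can only increase the second moment of a posterior mean. We may therefore apply Lemma 3.2(i) to each coordinate of $\mu$, given all observations and the other coordinates. This yields $\mathbb E\|\bar\mu_t\|^2\le C\epsilon^4N/(n\sigma^2)$, and (3) becomes
$$\mathbb E\mathcal R\ge\tfrac38T\epsilon^2+N\Big(\frac1{32}-\frac{CTa^4\sigma^6}n\Big).$$

**Choice of parameters.** Take $\sigma^6=n/(C_0a^4T)$ for a large absolute constant $C_0$. The last bracket is then nonnegative, and the assumption on $T$ ensures $\sigma\le a/(400d)$. Item 2 follows from (2). Item 3 follows from $T\epsilon^2=256\,C_0^{-2/3}(n/a)^{2/3}T^{1/3}$. □

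## 4. Optimal Regret with Aligned Hints

The lower bound is attained up to an absolute constant.

**Theorem 4.1.** *With $\alpha$-aligned hints, Algorithm 1 can be configured, without knowing $T$, to have expected regret at most $34(d/\alpha)^{2/3}T^{1/3}$.*

### 4.1. Algorithm

At distance $\gamma$ from the boundary of the ball, we can move about $\gamma$ radially and about $\sqrt\gamma$ tangentially. A hint that is merely correlated with the cost may become harmful when stretched in this way. An aligned hint stays useful, since $\mathbb E\langle c,Ah\rangle=\kappa\,c^\top Ac$ for every matrix $A$. The larger tangential gain pays for the variance of the bandit estimate.

> **Algorithm 1** Bandit OLO with Aligned Hints.
>
> **Require:** $\lambda>0$, $b\in(0,1]$, and an exploration rule. Start with $\theta=0$.
>
> **For** $t=1,2,\dots$:
> 1. Set $R=\sqrt{\lambda^2+\|\theta\|^2}$, $\gamma=(\lambda/R)^b$ and $\bar x=-(1-\gamma)\theta/R$.
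> 2. Set $u=\theta/\|\theta\|$ (any unit vector if $\theta=0$) and $A=\frac12\big(\gamma uu^\top+\sqrt\gamma(I-uu^\top)\big)$.
> 3. With probability $1/2$, *exploit*: play $\bar x-Ah_t$.
> 4. Otherwise *explore*: play a random point with mean $\bar x$, form an estimate $\hat c$ with mean $c_t$, and set $\theta\leftarrow\theta+2\hat c$.

For $|r|\le1-\gamma$ and $\|w\|\le1$,
$$\|ru+Aw\|^2\le(1-\gamma/2)^2+\gamma/4\le1,\tag{5}$$
so the exploiting play is feasible.

### 4.2. Analysis

Fix a step and its history, and write $c=c_t$. Split vectors as $v=v^\parallel+v^\perp$, along and orthogonal to $u$. Define the variance and the gain
$$V=\mathbb E\big[\|\hat c^\perp\|^2+\gamma\|\hat c^\parallel\|^2\mid\text{explore}\big],\qquad G=\langle c,\bar x\rangle-\mathbb E[\ell_t\mid\text{exploit}].$$
Alignment gives
$$G\ge\tfrac\alpha2\big(\sqrt\gamma\|c^\perp\|^2+\gamma\|c^\parallel\|^2\big).\tag{6}$$
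Our potential is $\Phi(\theta)=F(\sqrt{\lambda^2+\|\theta\|^2})$, where $F(r)=r-\int_\lambda^r(\lambda/s)^b\,ds$. It is convex, because $F$ is convex and nondecreasing on $[\lambda,\infty)$.

**Lemma 4.2.** *If $\|v\|\le R/2$, then*
$$\Phi(\theta+v)\le\Phi(\theta)-\langle\bar x,v\rangle+\frac3R\big(\|v^\perp\|^2+\gamma\|v^\parallel\|^2\big).$$

*Proof.* Let $p=\langle\theta,v\rangle/R$ and $R'=\sqrt{\lambda^2+\|\theta+v\|^2}$. Since $R+p\ge R/2$,
$$R'=\sqrt{(R+p)^2+\|v\|^2-p^2}\le R+p+\frac{\|v\|^2-p^2}R .$$
Here $\|v\|^2-p^2=\|v^\perp\|^2+(\lambda/R)^2\|v^\parallel\|^2$, and $(\lambda/R)^2\le\gamma$. Also $|R'-R|\le\|v\|$, and $F''\le4\gamma/R$ on $[R/2,\infty)$. Taylor's theorem gives
$$F(R')\le F(R)+(1-\gamma)(R'-R)+2\gamma\|v\|^2/R .$$
Combine the two displays and use $(1-\gamma)p=-\langle\bar x,v\rangle$. □

**Lemma 4.3.** *Suppose that $\|\hat c\|\le R/4$ and $12V/R\le G$ at every step. Then*
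$$\mathcal R\le\lambda+\int_\lambda^{\lambda+T}(\lambda/r)^b\,dr .$$
*The integral is at most $\lambda^bT^{1-b}/(1-b)$ for $b<1$, and equals $\lambda\log(1+T/\lambda)$ for $b=1$.*

*Proof.* By Lemma 4.2, the conditional expected increase of $\Phi$ is at most $-\langle c,\bar x\rangle+6V/R$. The conditional expected loss is $\langle c,\bar x\rangle-G/2$. Their sum is nonpositive, so the final state $\theta$ satisfies
$$\mathbb E\sum_t\ell_t+\mathbb E\Phi(\theta)\le\Phi(0)=\lambda .$$
This state has mean $c_{1:T}$. By convexity,
$$\mathbb E\Phi(\theta)\ge\Phi(c_{1:T})\ge\|c_{1:T}\|-\int_\lambda^{\lambda+T}(\lambda/r)^b\,dr.\qquad\square$$

*Proof of Theorem 4.1.* Take $b=2/3$ and $\lambda=24d/\alpha$, and explore as follows. With probability $1-\gamma$, play $-\theta/R$ and set $\hat c=0$. Otherwise play a uniformly random signed element $x$ of an orthonormal basis containing $u$, and set $\hat c=(d/\gamma)\ell_tx$.

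The play and the estimate have the required means. We have $\|\hat c\|\le d/\gamma\le dR/\lambda\le R/4$ and $V=(d/\gamma)(\|c^\perp\|^2+\gamma\|c^\parallel\|^2)$. Since $1/R=\gamma^{3/2}/\lambda$, inequality (6) gives $12V/R\le G$.

Lemma 4.3 now bounds the regret by $\lambda+3\lambda^{2/3}T^{1/3}$. Together with the trivial bound $2T$ for $T<\lambda$, this gives $4\lambda^{2/3}T^{1/3}\le34(d/\alpha)^{2/3}T^{1/3}$. □

With full information we could explore by playing $\bar x$ and setting $\hat c=c$. Taking $b=1$ and $\lambda=24/\alpha$ then gives regret $O(\alpha^{-1}\log T)$. The polynomial rate is therefore due to bandit feedback.

## 5. Regret with Sign Responses

The adversary of Section 3 chose the hint distributions. With sign queries it controls only the costs, and must hide their mean in their lengths.

We first describe the construction informally. Most costs equal $e_1$, but a fraction $\rho$ of them are nearly orthogonal to it, with first coordinate about $\delta$. The length of such a rare cost affects its direction only at scale $\delta$. We choose two distributions with different means for which this effect cancels to high order, except for queries within about $\delta$ of $\pm e_1$. A non-adaptive query lands there with probability about $\delta^{d-1}$. The signs thus carry total information about $T\rho\delta^{d-1}$.

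A play at distance $D$ from $-e_1$ costs about $D^2$ and yields information about $\rho D^2/\delta^2$. Learning from the losses therefore costs about $\delta^2/\rho$, while not learning costs about $T\rho^2$. The equations $T\rho\delta^{d-1}=1$ and $\delta^2/\rho=T\rho^2$ give the exponent below. If arbitrarily short costs are allowed, short multiples of $e_1$ can also mask the rare steps.

**Theorem 5.1.** *Fix $d\ge4$. Every algorithm with non-adaptive sign queries has worst-case expected regret*

1. *$\Omega(T^{1/3})$, if $\nu=0$ and $\beta\le1/3$;*
2. *$\Omega(T^{(d-3)/(3d-1)})$, if $0<\nu<1$ and $\beta\le\beta_0(d,\nu)$.*

*Here $\beta_0(d,\nu)>0$, and there is $\nu_0(d)>0$ such that $\beta_0(d,\nu)=1/3$ for all $\nu\le\nu_0(d)$.*

The matching algorithm uses the observed loss to put a scale on the sign. This works well unless the loss is very small, and in that case a one-point bandit estimate has low variance. We combine the two estimates so that the result is exactly unbiased.

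**Theorem 5.2.** *Fix $d\ge2$, $\beta\in(0,1]$ and $\nu\in[0,1]$. With independent uniform sign queries, one can achieve expected regret*

1. *$O(T^{1/3})$ in all cases;*
2. *$O(T^{(d-3)/(3d-1)})$, if $\nu>0$ and $d\ge4$;*
3. *$O(\log T)$, if $\nu>0$ and at least one of $d\le3$, $\nu=1$, $\beta=1$ holds.*

*With adaptive sign queries, $O(\log T)$ is achievable whenever $\nu>0$.*

The proofs are in Appendices B and C. In particular, for $d\ge4$ and sufficiently noisy non-adaptive signs, widening the range of norms from $\{1\}$ to $[0.99,1]$ changes the regret from logarithmic to polynomial.

## 6. Conclusions

Side information that gives the direction of the cost without its scale leads to regret strictly between $\log T$ and $\sqrt T$. We found the minimax rate for aligned hints at large horizons, and for sufficiently noisy non-adaptive sign queries in dimension at least four. Our lower bounds for signs do not cover small positive flip probabilities, or unrestricted norms in dimensions two and three. We also did not optimize the dependence of the constants in Section 5 on $d$, $\beta$ and $\nu$.

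## A. Missing Proofs

*Proof of Lemma 3.2.* For (i), let $p_\pm$ be densities of $P_\pm$. The left side equals
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le d_{\rm KL}(P_+;P_-).$$
For (ii), the two laws have densities $\mathbb E_Q[p|Y]$ and $\mathbb E_Q[p'|Y]\ge1/8$ with respect to the law of $Y$ under $Q$. Bound the KL-divergence by the $\chi^2$-divergence. □

*Proof of Lemma 3.3.* The left side is at most $K^2$, so assume $\eta\le1$. Then $\xi+\Delta$ lies in $[-2,2]$ and has density $f(r)=\mathbb E\varphi(r-\Delta)$. The left side equals $\int U^2/f$, where $U(r)=\mathbb E[W(r-\Delta,\omega)\varphi(r-\Delta)]$.

The value $\sqrt{f(r)}$ lies between the extremes of $\sqrt\varphi$ on $[r-\eta,r+\eta]$. Hence $|\sqrt{\varphi(r-\Delta)}-\sqrt{f(r)}|\le8\pi\eta$. Jensen's inequality then gives $\mathbb E|\varphi(r-\Delta)-f(r)|\le16\pi\eta\sqrt{f(r)}$. Thus
$$|U(r)|\le f(r)\,|\mathbb EW(r-\Delta,\omega)|+16\pi K\eta\sqrt{f(r)} .$$
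Square, divide by $f$, and integrate. □

## B. Lower Bounds for Sign Queries

We prove both parts of Theorem 5.1 together. For part 1, use $\nu=\nu_0(d)$, defined below, when constructing the rare costs.

**Construction.** Let $a_0=(1+\nu)/2$ and $a_d=\nu$, and let $1/a_0,\dots,1/a_d$ be equally spaced, with spacing $\Delta_0>0$. Under a reference measure $Q$, take independent $\xi\sim\varphi$, $J\sim\mathrm{Bin}(d,1/2)$, and $w$ uniform on the unit sphere of $\mathbb R^n$. Since $n\ge3$, the projection of $w$ onto a unit vector has a bounded density $f_n(r)\propto(1-r^2)^{(n-3)/2}$.

Let $g(w)=0.9\tanh(Kw_1)$, with $K=K(d)$ so large that $\mathbb E_Q[g(w)w_1]\ge0.8\,\mathbb E_Q|w_1|$. Define
$$m=\mathbb E_Q[(-1)^Ja_J]\;\mathbb E_Q[g(w)w_1],\qquad\Lambda=\mathbb E_Q[a_J]\;\mathbb E_Q|w_1|,\qquad\beta_0=\min\Big\{\frac13,\frac m{2\Lambda}\Big\}.$$
We have $m>0$, because
$$\mathbb E_Q[(-1)^Ja_J]=2^{-d}\int_0^\infty e^{-r/a_0}(1-e^{-r\Delta_0})^d\,dr>0 .$$
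As $\nu\to0$, we have $a_0\to1/2$ and $a_j\to0$ for $j\ge1$, so $m/\Lambda$ tends to a limit of at least $0.8$. Hence there is $\nu_0(d)>0$ with $\beta_0=1/3$ for all $\nu\le\nu_0(d)$.

Draw a uniform sign $v$. Given $v$, the costs are independent and of three types.

- With probability $\rho$ the cost is *rare*. It equals $(\delta\xi,a_Jw)$, where $(\xi,J,w)$ has density $1+v(-1)^Jg(w)$ with respect to $Q$.
- With probability $p$ it is a *decoy*. It equals $re_1$, where $r\in[-1,1]$ has density proportional to $\delta^2/(\delta+|r|)^3$. This function integrates to one over $\mathbb R$, so it is a lower bound on the density.
- Otherwise it equals $e_1$.

For part 1, put $p=1/100$, $k=2$ and $\delta^2=\rho$. For part 2, put $p=0$ and $k=1$. Both $\rho$ and $\delta$ will tend to zero with $T$. We may thus assume that $\rho,\delta\le1/100$ and that all costs have admissible norms.

Finally, apply one uniformly random rotation to all costs. We may assume that the algorithm is deterministic, so its queries are fixed. We condition on the rotation and work in the unrotated coordinates. In these coordinates the queries are fixed and independent of $v$ and the costs. Each query is uniform on the sphere when we average over the rotation.

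Fix a step and its history, and write its query as $s=(s^{(1)},s')$. The play is a function of the response $q$. Set
$$\bar D^2=\tfrac12\sum_{q=\pm1}D(q)^2,\qquad\psi(s)=\min\{1,\delta/\|s'\|\}^{2d}.$$

**Lemma B.1.** *Fix $q$ and a play $x$. For a rare cost $c$ drawn from $Q$, let $\ell=\langle c,x\rangle$ and $W=(-1)^Jg(w)(1+\beta q\operatorname{sgn}\langle c,s\rangle)$. Then*
$$I:=\mathbb E_Q(\mathbb E_Q[W|\ell])^2\le\min\{4,\ C(D^2/\delta^2+\psi(s))\}.$$

*Proof.* Since $|W|\le2$, we have $I\le4$. We may therefore assume that $D<\delta$ and $\|s'\|>8\delta/\nu$. Then $\ell/(\delta x^{(1)})=\xi+\Delta$, where
$$\Delta=\frac{a_J\langle w,y\rangle}{\delta x^{(1)}},\qquad|\Delta|\le\frac{2D}\delta .$$
Apply Lemma 3.3 with $\omega=(J,w)$, and note that $\mathbb E_Qg=0$. It suffices to show, for $|r|\le2$, that
$$\Big|\mathbb E_Q\Big[(-1)^Jg(w)\operatorname{sgn}\Big(\frac{(r-\Delta)\delta s^{(1)}}{a_J\|s'\|}+\langle e,w\rangle\Big)\Big]\Big|\le C\frac D\delta+C\Big(\frac\delta{\|s'\|}\Big)^d,\tag{7}$$
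where $e=s'/\|s'\|$.

Put $\tau_j=r\delta s^{(1)}/(a_j\|s'\|)\in[-1/4,1/4]$. Deleting $\Delta$ changes the sign in (7) only if $|\tau_J+\langle e,w\rangle|\le D/\delta$. This event has probability at most $CD/\delta$. After the deletion, the expectation equals
$$2^{-d}\sum_{j=0}^d(-1)^j\binom djH(\tau_j),\qquad H(\tau)=\mathbb E_Q[g(w)\operatorname{sgn}(\tau+\langle e,w\rangle)].$$

If $w'$ is a uniform unit vector orthogonal to $e$, then
$$H'(\tau)=2f_n(\tau)\,\mathbb E\,g\big(-\tau e+\sqrt{1-\tau^2}\,w'\big).$$
Thus $|H^{(d)}|\le C$ on $[-1/4,1/4]$, uniformly in $e$. The $\tau_j$ are equally spaced, so the sum is a finite difference of order $d$. Its absolute value is at most $C|\tau_1-\tau_0|^d\le C(\delta/\|s'\|)^d$. This proves (7). □

**Lemma B.2.** *The KL-divergence between the laws of $(q,\ell)$ under $v=+1$ and $v=-1$ is at most $C\rho^k(\bar D^2/\delta^2+\psi(s))$.*

*Proof.* For each $q$, define the measure $\Pi_v=2\Pr_v[q,\ \ell\in\cdot\,]$. The $\chi^2$-divergence, which bounds the KL-divergence, is the average over $q$ of
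$$X=\int\frac{(d\Pi_+-d\Pi_-)^2}{d\Pi_-}.$$
Fix $q$, and let $Q_\ell$ be the law of $\ell$ in Lemma B.1. Only the rare costs depend on $v$, so
$$d\Pi_+-d\Pi_-=2\rho\,\mathbb E_Q[W|\ell]\,dQ_\ell .$$
Since $|g|\le0.9$ and $\beta\le1/3$, we also have $\Pi_-\ge(\rho/15)Q_\ell$. Hence $X\le60\rho I$, which proves the case $k=1$.

Now let $k=2$. If $D>1/4$, then $X\le240\rho\le C\rho^2D^2/\delta^2$, because $\delta^2=\rho$. Suppose instead that $D\le1/4$. Under $Q$, the variable
$$\ell/x^{(1)}=\delta\xi+a_J\langle w,y\rangle/x^{(1)}$$
has absolute value at most $\delta+2\|y\|\le1$. Its two summands are independent, so its density is at most $C/(\delta+\|y\|)$.

On the same range, the decoys contribute density at least $\delta^2/(C(\delta+\|y\|)^3)$ to $\Pi_-$. Therefore $Q_\ell\le C(1+D/\delta)^2\,\Pi_-$, and
$$X\le C\rho^2(1+D/\delta)^2I .$$
Use the second bound of Lemma B.1 if $D\le\delta$, and $I\le4$ otherwise. □

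*Proof of Theorem 5.1.* For uniform $s$, we have $\Pr[\|s'\|\le r]\le Cr^{d-1}$. Summing over dyadic ranges of $\|s'\|$ gives $\mathbb E\psi(s)\le C\delta^{d-1}$.

Let $N=\sum_t\mathbb E\bar D_t^2$, and let $\bar v_t$ be the posterior mean of $v$ given the rotation and the history before time $t$. Conditioning on $v=+1$ at most doubles $N$. The chain rule and Lemmas 3.2(i) and B.2 give
$$\mathbb E\bar v_t^2\le C\rho^k\big(N/\delta^2+T\delta^{d-1}\big).\tag{8}$$

Let $\epsilon=\rho m$ and $\mu_1=\mathbb Ec^{(1)}\in[0.98,1]$. Given $v$, the mean cost is $(\mu_1,v\epsilon,0,\dots,0)$. Hence $\mathbb E\|c_{1:T}\|\ge T(\mu_1+\epsilon^2/3)$.

Given the history, the current cost has the law described above with $\bar v_t$ in place of $v$. Given the cost, response $q$ has probability $L_q/2$, where $L_q=1+\beta q\operatorname{sgn}\langle c,s\rangle$. For each $q$,
$$\mathbb E[c^{(1)}L_q]\ge0.98\cdot\tfrac23-0.01\cdot\tfrac43=0.64 .$$
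Since $g$ is odd, $\mathbb E|\langle z,e\rangle|=\rho\Lambda$ for every unit vector $e$. Consequently
$$\|\mathbb E[zL_q]\|\le\epsilon|\bar v_t|+\beta\rho\Lambda\le\epsilon\big(|\bar v_t|+\tfrac12\big).$$
By (1) and the AM–GM inequality, the conditional expected loss is at least
$$-\mu_1+\tfrac12\sum_q\Big[0.32D(q)^2-\epsilon\big(|\bar v_t|+\tfrac12\big)D(q)\Big]\ge-\mu_1+\frac{\bar D_t^2}{50}-\frac{\epsilon^2}4-5\epsilon^2\bar v_t^2 .$$
Summing over $t$ and applying (8),
$$\mathbb E\mathcal R\ge T\epsilon^2\Big(\frac1{12}-CT\rho^k\delta^{d-1}\Big)+N\Big(\frac1{50}-\frac{CT\rho^{k+2}}{\delta^2}\Big).$$

**Choice of parameters.** Let $C_0$ be a large constant. For part 1, take $\rho=\delta^2=T^{-1/3}/C_0$. For part 2, take
$$\delta=T^{-2/(3d-1)},\qquad\rho=T^{-(d+1)/(3d-1)}/C_0 .$$
In both cases, $T\rho^k\delta^{d-1}$ and $T\rho^{k+2}/\delta^2$ are at most $1/C_0$. The regret is then at least $m^2T\rho^2/24$, which has the claimed order. □

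## C. Upper Bounds for Sign Queries

We run Algorithm 1 with the aligned hint $h_t=q_ts_t$. The next lemma shows how a loss and a sign together give an unbiased estimate of the cost.

**Lemma C.1.** *Suppose that $a\in\mathbb B^d$ and $l=\langle c,a\rangle\ne0$ are known. One uniform sign query gives an estimate $\tilde c$ with*
$$\mathbb E\tilde c=c,\qquad\|\tilde c\|\le C|l|^{1-d},\qquad\mathbb E\|\tilde c\|^2\le C|l|^{1-d}.$$
*If the query may depend on $a$, the exponent $1-d$ can be replaced by $-1$.*

*Proof.* Normalizing $a$ only increases $|l|$, so assume $\|a\|=1$. Write the query as $s=(\tau a+\omega)/\sqrt{1+\tau^2}$, where $\omega$ is a unit vector orthogonal to $a$. Then $\omega$ is uniform and independent of $\tau$, which has density $f(\tau)\propto(1+\tau^2)^{-d/2}$. Define
$$\tilde c=la+\frac{(d-1)|l|}{2\beta f(\tau)}\,\mathbf 1\{|\tau l|\le1\}\,q\,\omega .$$
Given $\omega$, the second term has mean
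$$\frac{d-1}2\,\omega\int_{-1}^1\operatorname{sgn}(r+\langle c,\omega\rangle)\,dr=(d-1)\langle c,\omega\rangle\omega .$$
Averaging over $\omega$ gives $c-la$, so $\mathbb E\tilde c=c$.

When $|\tau l|\le1$, we have $1/f(\tau)\le C|l|^{-d}$, which gives the bound on $\|\tilde c\|$. The second-moment bound follows because $\mathbb E\|\tilde c\|\le1+(d-1)/\beta$. If the query may depend on $a$, draw $\tau$ with density proportional to $(1+\tau^2)^{-1}$ instead. □

*Proof of Theorem 5.2.* Part 1 follows from Theorem 4.1. From now on assume $\nu>0$. The constants below do not depend on $\lambda$.

**Exploration rule.** Put $\delta=\gamma^{1/(d+1)}$ and
$$M=\delta^{1-d}=\delta^2/\gamma=\gamma^{-(d-1)/(d+1)}.$$
Let $\Gamma$ be the odd function that equals $l$ on $[0,\delta]$, equals $2\delta-l$ on $[\delta,2\delta]$, and vanishes beyond $2\delta$.

Toss a fair coin to draw $w$ uniformly from either the unit sphere or the unit ball. Draw an independent sign $\zeta$ with mean $\|\theta\|/R$. Set $a=(1-\gamma)u+Aw$ and play $-\zeta a$. The play is feasible by (5), has mean $\bar x$, and reveals $l=\langle c,a\rangle$. Define
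$$\hat c=\begin{cases}2d\,\Gamma(l)A^{-1}w&\text{if $w$ was drawn from the sphere},\\ 2(1-\Gamma'(l))\,\tilde c&\text{if $w$ was drawn from the ball}.\end{cases}$$
The second expression is taken to be zero when $|l|\le\delta$.

The divergence theorem, applied to the Lipschitz function $w\mapsto\Gamma(l)$, gives
$$d\,\mathbb E_{\rm sphere}[\Gamma(l)w]=\mathbb E_{\rm ball}[\Gamma'(l)]\,Ac .$$
Together with Lemma C.1, this shows that $\mathbb E\hat c=c$.

The vector $v=A^{-1}w$ satisfies $\|v^\perp\|^2+\gamma\|v^\parallel\|^2\le4/\gamma$ and $\|v\|\le2/\gamma$. Using $|\Gamma|\le\delta$ and Lemma C.1, we get
$$V\le CM,\qquad\|\hat c\|\le C/\gamma\le CR/\lambda .$$
So $\|\hat c\|\le R/4$ when $\lambda$ is large.

**Comparing variance and gain.** Choose a constant $\gamma_0>0$ so small that $\gamma\le\gamma_0$ implies
$$(1-\gamma)\nu/2-\sqrt\gamma/2\ge\nu/4>2\delta .$$

*Case 1: $\gamma>\gamma_0$ or $\|c^\perp\|\le\nu/2$.* We claim that $V\le C$. If $\gamma>\gamma_0$, this holds because $M\le C$. Otherwise $\|c^\parallel\|\ge\nu/2$, so $|l|\ge\nu/4>2\delta$ for every $w$. Then $\Gamma(l)=0$, and the claim follows from Lemma C.1. By (6), $G\ge\alpha\nu^2\gamma/2$, while $1/R\le\gamma/\lambda$. Hence $12V/R\le G$ for large $\lambda$, whatever the value of $b$.

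*Case 2: $\gamma\le\gamma_0$ and $\|c^\perp\|>\nu/2$.* Now $G\ge\alpha\nu^2\sqrt\gamma/8$, while $V/R\le CM\gamma^{1/b}/\lambda$. Hence $12V/R\le G$ for large $\lambda$, provided that
$$\frac1b\ge\frac12+\frac{d-1}{d+1}.$$

Take $b=\min\{1,(2d+2)/(3d-1)\}$. Lemma 4.3 gives part 2, and also gives $O(\log T)$ for $d\le3$.

**Adaptive queries.** Draw $a$ before the query, use the last sentence of Lemma C.1, and take $\delta=\gamma^{1/3}$. The argument above holds with $M=\gamma^{-1/3}$, so we may take $b=1$.

**Unit norms.** If $\nu=1$, then $\mathbb Eh_t=\alpha c_t$. Explore by playing $\bar x$ and setting $\hat c=h_t/\alpha$. Then $\|\hat c\|\le C$ and $V\le C$, so the argument of Case 1 applies at every step with $b=1$.

**No flips.** If $\beta=1$, then $\langle c,h_t\rangle\ge0$ always. Take $b=1$, and replace the exploiting play $x$ by $x-\langle x,h_t\rangle_+h_t$. This does not increase its norm, and it adds $\mathbb E[\langle x,h_t\rangle_+\langle c,h_t\rangle]\ge0$ to $G$. Lemma 4.3 uses exploitation only through $G$, so it still applies, and Case 1 is unchanged.

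In Case 2 we have $\|x+u\|\le3\sqrt\gamma$, so the added gain is at least
$$2\,\mathbb E_s\big[\langle-u,s\rangle_+\langle c,s\rangle_+\big]-3\sqrt{\gamma_0},$$
where $s$ is uniform on the sphere. The first term is continuous and positive on the compact set $\{c\in\mathbb B^d:\|c^\perp\|\ge\nu/2\}$. By rotational symmetry, its minimum does not depend on $u$. After decreasing $\gamma_0$, we therefore have $G\ge1/C$. Since $V/R\le CM\gamma/\lambda\le C/\lambda$, Lemma 4.3 gives regret $O(\log T)$ for large $\lambda$. □
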